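# Row partitions with spectral lower bounds that are sharp up to one block, and the greedy block Kaczmarz algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The analysis of block Kaczmarz methods calls for row partitions in which every block imitates the whole matrix. We prove that if the leverage scores of a real matrix $A$ are at most $\delta$ and $s+1<1/\delta$, then its rows can be partitioned into $s$ blocks, each satisfying
$$A_\tau^TA_\tau\succeq \frac1s\left(\sqrt{1-\delta}-\sqrt{s\delta}\right)^2A^TA .$$
Large Gaussian matrices show that no size-independent bound can exceed the one with $(s-1)\delta$ in place of $s\delta$. For every $s\ge2$, we also show that the weaker hypothesis $s<1/\delta$ does not guarantee any positive size-independent bound. The main tool is a smallest-eigenvalue counterpart of the Marcus–Spielman–Srivastava theorem, proved with a leave-one-out barrier. On consistent systems, these partitions give the partitioned greedy block Kaczmarz algorithm an explicit linear rate. We prove their existence but give no efficient construction.

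**Keywords:** block Kaczmarz method; row partition; leverage score; smallest singular value; Kadison–Singer problem

**Mathematics Subject Classification:** 65F10, 15A42, 42C15

## 1. Introduction

Consider a consistent linear system
$$Ax=b, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has no zero rows, and let $x_*=A^\dagger b$ be its least-norm solution. The Kaczmarz algorithm [10] solves (1.1) by projecting onto one equation at a time. With the random row selection of Strohmer and Vershynin [20], each step multiplies the expected squared error by at most $1-\sigma_{\min}^2(A)/\|A\|_F^2$. Greedy rules [1] and their block versions [17] have similar guarantees, but inspect all $m$ residuals at every step.

Partitioning the rows avoids this expense. Needell and Tropp [15] relate the speed of a block method to the singular values of its blocks. Zhang, Yin and Jiang [23] propose a variant of the greedy block Kaczmarz (VGBK) algorithm that visits $s$ blocks cyclically and is greedy only within the current block. Their estimate is comparable to those of the fully greedy methods when each block imitates $A$. They support this assumption by a heuristic for Gaussian matrices, and leave the choice of the partition and of $s$ open.

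We study the underlying question: *into how many blocks can a matrix be cut so that every block imitates it, and how good can the imitation be?* The leverage score of the $i$th row $A^{(i)}$ is
$$\ell_i=A^{(i)}(A^TA)^\dagger (A^{(i)})^T=\max_{Ax\ne0}\frac{|A^{(i)}x|^2}{\|Ax\|_2^2}.$$
For $0<\delta<1$, let $\Theta(s,\delta)$ be the largest $\theta\ge0$ such that every real matrix with all $\ell_i\le\delta$, of any size, has a row partition $\tau_1,\dots,\tau_s$ with
$$A_{\tau_j}^TA_{\tau_j}\succeq\frac{\theta}{s}A^TA,\qquad j=1,\dots,s. \tag{1.2}$$

If $s\le1/\delta$, Edmonds' base packing theorem [7] gives $s$ blocks with the same rank as $A$, but no bound on $\theta$. The solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [13], in Weaver's formulation [22], bounds the blocks from above. This implies a lower bound for $s=2$, and repeated halving reaches a fixed fraction of $1/\delta$ blocks [4, 16]. The theorem of Batson, Spielman and Srivastava [2] allows nearly square submatrices, but selects one reweighted submatrix rather than a partition.

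Put
$$\theta_s(\delta)=\left(\max\left\{\sqrt{1-\delta}-\sqrt{s\delta},\,0\right\}\right)^2 .$$
Our main result is that, for all $s\ge2$ and $0<\delta<1$,
$$\theta_s(\delta)\ \le\ \Theta(s,\delta)\ \le\ \theta_{s-1}(\delta). \tag{1.3}$$
The upper bound comes from large Gaussian matrices. In this sense, the worst matrix is at most one block behind the Gaussian one. In particular, the largest $s$ with $\Theta(s,\delta)>0$ is $\lceil1/\delta\rceil-2$ or $\lceil1/\delta\rceil-1$. We show that the smaller value is correct whenever $1/\delta$ exceeds an integer $s\ge2$ by a sufficiently small amount, depending on $s$.

We write $[m]=\{1,\dots,m\}$, and $A_\tau$ for the submatrix with rows in $\tau$. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite order, $\sigma_{\min}$ is the smallest nonzero singular value, and $e_i$ is a coordinate vector.

Section 2 recalls the algorithm and the earlier results. Section 3 proves the lower bound in (1.3) and the resulting convergence rate. Section 4 gives the extremal examples, and Section 5 concludes.

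## 2. The VGBK algorithm and known partition theorems

### 2.1. The VGBK algorithm

**Algorithm 1** The VGBK algorithm [23]

Input: $A$, $b$, $x_0$, $\alpha\in(0,1]$ and a partition $\tau_1,\dots,\tau_s$ of $[m]$. For $k=0,1,\dots$:

1. Set $\tau=\tau_{(k\bmod s)+1}$ and $r_i=b^{(i)}-A^{(i)}x_k$ for $i\in\tau$.
2. Let $\mathcal I$ consist of the $i\in\tau$ with $r_i^2/\|A^{(i)}\|_2^2\ge\alpha\max_{l\in\tau}r_l^2/\|A^{(l)}\|_2^2$.
3. Set $c=\sum_{i\in\mathcal I}r_ie_i$ and $x_{k+1}=x_k+\|c\|_2^2\,A^Tc/\|A^Tc\|_2^2$. If $c=0$, set $x_{k+1}=x_k$.

The following estimate is contained in the proof of [23, Theorem 4].

**Theorem 1.** *For the consistent system (1.1), a step of Algorithm 1 on the block $\tau$ satisfies*
$$\|x_{k+1}-x_*\|_2^2\le\|x_k-x_*\|_2^2-\alpha\frac{\|A_\tau(x_k-x_*)\|_2^2}{\|A_\tau\|_F^2}.$$

The contraction factor derived from this in [23] involves $\sigma_{\min}(A_\tau)$ and the fraction $\omega_k$ of the squared error that lies in the row space of $A_\tau$. Neither is bounded below there. Property (1.2) with $\theta>0$ controls both.

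### 2.2. Known partition theorems

**Theorem 2.** *The following bounds hold.*

*(i) [13] If all $\ell_i\le\delta$, some partition satisfies $A_{\tau_j}^TA_{\tau_j}\preceq s^{-1}(1+\sqrt{s\delta})^2A^TA$ for every $j$.*

*(ii) [5] If $\delta<1/4$, then $\Theta(2,\delta)\ge(\sqrt{1-2\delta}-\sqrt{2\delta})^2$.*

*(iii) [4, Theorem 5.3] If $s<1/\delta$ is a power of two, then $\Theta(s,\delta)\ge1-c_0\sqrt{s\delta}$, where $c_0$ is an absolute constant.*

**Remark 1.** Ravichandran and Leake [18] sharpen (i) and recover (ii). It is known that $\Theta(2,1/2)=0$ [6], and [18] records the expectation, in the language of pavings, that two blocks are possible for every $\delta<1/2$. Polynomial-time constructions of Kadison–Singer partitions are given in [9].

### 2.3. Real stable polynomials

A real polynomial $p$ is *real stable* if it has no zero whose coordinates all have positive imaginary part. A real point $\xi$ is *above the roots* of $p$ if $p(\xi+y)>0$ for every coordinatewise nonnegative $y$. The barrier functions are $\Phi_i^p=\partial_ip/p$.

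**Lemma 1.** *The following facts are known.*

*(i) If $\Lambda$ is symmetric and all $C_i\succeq0$, then $\det(z_0I-\Lambda+\sum_iz_iC_i)$ is real stable. Applying $1+\partial_i$ to a real stable polynomial, or fixing a variable at a real value, gives a real stable polynomial or zero.*

*(ii) Above the roots of a real stable $p$, each $\Phi_i^p$ is nonnegative and nonincreasing in every coordinate.*

*(iii) If $f(a,b)$ is real stable and $(1,1)$ is above its roots, then there are $P,Q\succeq0$ with*
$$f(a,b)=f(1,1)\det\big(I+(a-1)P+(b-1)Q\big).$$

*(iv) Suppose that finitely many monic polynomials have the same degree and all their convex combinations are real-rooted. For each convex combination, one of the polynomials has largest root at most that of the combination.*

For (i), (ii) and (iv), see [3, 12, 13]. Part (iii) follows from the Helton–Vinnikov theorem [8] in the form given in [3]; see [5, Corollary 3.4].

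## 3. Row partitions from a leave-one-out barrier

We follow the scheme of [13]. The expected characteristic polynomial is built from a determinant one variable at a time, while the barriers of the remaining variables are kept under control. In [5, 13, 18], all these barriers are evaluated at a common point.

The new step is to evaluate each barrier at its own point, where its own variable has been set to zero. We show that the resulting inequalities for any two variables together preserve the inequality for one when the other is eliminated.

Let $p$ be real stable and $\xi$ a real point. Write $\xi^{(i)}$ for $\xi$ with its $i$th coordinate replaced by zero. Call $i$ *admissible* for $(p,\xi)$ if $0<\xi_i<1$, the point $\xi^{(i)}$ is above the roots of $p$, and
$$\xi_i\left(1+\Phi_i^p(\xi^{(i)})\right)\le1 .$$

**Lemma 2.** *Let $i\ne j$ both be admissible for $(p,\xi)$. Put $q=(1+\partial_j)p\,|_{z_j=0}$, and let $\xi'$ be $\xi$ with its $j$th coordinate deleted. Then $q$ is real stable and $i$ is admissible for $(q,\xi')$.*

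*Proof.* Write $t_i=\xi_i$ and $t_j=\xi_j$, and let $\eta$ be $\xi$ with both coordinates replaced by zero.

We first show that $\eta$ is above the roots of $p$. Fix $y\ge0$ and put
$$f(a,b)=p(\eta+y+at_ie_i+bt_je_j).$$
The points $(0,1)$, $(1,0)$ and $(1,1)$ are above the roots of $f$. In particular, $f$ is nonzero and hence real stable. Admissibility and Lemma 1(ii) give
$$\partial_a\log f(0,1)\le1-t_i,\qquad \partial_b\log f(1,0)\le1-t_j. \tag{3.1}$$

Take $P,Q$ from Lemma 1(iii). Since $f(a,1)>0$ for $0\le a\le1$, we have $P\prec I$. The first inequality in (3.1) gives $\operatorname{tr}P(I-P)^{-1}<1$, so $P\prec\frac12I$. Likewise $Q\prec\frac12I$. Therefore $I-P-Q\succ0$ and
$$p(\eta+y)=f(0,0)>0 .$$
As $y$ was arbitrary, $\eta$ is above the roots of $p$. By Lemma 1(ii), $\partial_jp\ge0$ at every point above the roots. Hence $(\xi')^{(i)}$ is above the roots of $q$, and $q$ is real stable by Lemma 1(i).

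It remains to bound the new barrier. Take $y=0$. Congruence by $(I-P-Q)^{-1/2}$ gives
$$f(a,b)=f(0,0)\det(I+aU+bV),\qquad U,V\succeq0 .$$
Put $u=\operatorname{tr}U$, $v=\operatorname{tr}V$ and $\gamma=\operatorname{tr}UV\ge0$. On the line through $(\xi')^{(i)}$ with $z_i=at_i$, the polynomial $q$ equals
$$f(a,0)+t_j^{-1}\partial_bf(a,0)=f(0,0)\det(I+aU)\left(1+t_j^{-1}\operatorname{tr}V(I+aU)^{-1}\right).$$
Its logarithmic derivative at $a=0$ is
$$t_i\Phi_i^q\big((\xi')^{(i)}\big)=u-\frac{\gamma}{t_j+v}. \tag{3.2}$$

Set $g=u-(1-t_i)$ and $h=v-(1-t_j)$, so that $t_j+v=1+h>0$. By (3.2), it suffices to prove
$$\gamma\ge g(1+h). \tag{3.3}$$
This is immediate if $g\le0$, so assume $g>0$. The Cauchy–Schwarz inequality and (3.1) yield
$$u^2\le\operatorname{tr}\big(U(I+V)^{-1}\big)\,\operatorname{tr}\big(U(I+V)\big)\le(1-t_i)(u+\gamma).$$
Consequently,
$$\gamma\ge\frac{ug}{1-t_i}=g\left(1+\frac{g}{1-t_i}\right)\ge g(1+g).$$
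If $h\le g$, this proves (3.3). If $h>g$, the same argument with $i$ and $j$ exchanged gives $\gamma\ge h(1+h)$, which again proves (3.3). □

**Theorem 3.** *Let $w_1,\dots,w_m$ be independent random vectors in $\mathbb R^d$ with finite support, let $C_i=\mathbb E\,w_iw_i^T$, and let $\Lambda$ be symmetric. Suppose that $t_1,\dots,t_m\in(0,1)$ satisfy, for every $i$,*
$$M_i:=\sum_{j\ne i}t_jC_j-\Lambda\succ0,\qquad t_i\left(1+\operatorname{tr}C_iM_i^{-1}\right)\le1. \tag{3.4}$$
*Then $\sum_iw_iw_i^T\succ\Lambda$ with positive probability.*

*Proof.* For $0\le k\le m$, define
$$p_k(z_0,z_{k+1},\dots,z_m)=\mathbb E\det\Big(z_0I-\Lambda+\sum_{i\le k}w_iw_i^T+\sum_{i>k}z_iC_i\Big).$$
For any fixed matrix $M$,
$$\mathbb E\det(M+w_kw_k^T)=\det M+\operatorname{tr}\big(\operatorname{adj}(M)C_k\big)=(1+\partial_z)\det(M+zC_k)\big|_{z=0}.$$
By independence, $p_k=(1+\partial_k)p_{k-1}|_{z_k=0}$. Each $p_k$ is monic in $z_0$, so each is real stable by Lemma 1(i). This does not use (3.4).

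Consider $p_k$ at the point $(0,t_{k+1},\dots,t_m)$. For $k=0$, condition (3.4) makes every $i\in[m]$ admissible. By Lemma 2 and induction, every $i>k$ is admissible at stage $k$. At stage $m-1$, it follows that $(0,0)$ is above the roots of $p_{m-1}$. Lemma 1(ii) then gives $p_m(z_0)>0$ for all $z_0\ge0$. Thus every root of $p_m$ is negative.

Now condition on the value of $w_1$. Any convex combination of the conditional polynomials is the polynomial $p_m$ for another distribution of $w_1$, and is therefore real-rooted. By Lemma 1(iv), we can fix $w_1$ at a point of its support without increasing the largest root. Repeating this for $w_2,\dots,w_m$ gives an outcome for which all roots of $\det(z_0I-\Lambda+\sum_iw_iw_i^T)$ are negative. This is the assertion. □

**Remark 2.** With equality, and with the term $j=i$ restored, (3.4) is a fixed-point equation of the kind that describes large sample covariance matrices [11, 19]. Removing one sample is also a standard device in that theory. Theorem 3 turns the leave-one-out inequality into an existence statement in every finite dimension, with no concentration hypothesis.

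**Corollary 1.** *Let $w_i$ and $C_i$ be as in Theorem 3. Suppose that $\sum_iC_i=I$, $\operatorname{tr}C_i\le\varepsilon$ and $\|C_i\|_2\le\delta$, where $\varepsilon,\delta>0$ and $\varepsilon+\delta<1$. Then, with positive probability,*
$$\sum_iw_iw_i^T\succ\left(\sqrt{1-\delta}-\sqrt\varepsilon\right)^2I .$$

*Proof.* Take every $t_i$ equal to $t=1-\sqrt{\varepsilon/(1-\delta)}$, and take $\Lambda=(1-\delta)t^2I$, which is the claimed bound. Then
$$M_i=tI-tC_i-\Lambda\succeq t(1-t)(1-\delta)I\succ0 .$$
Hence
$$\operatorname{tr}C_iM_i^{-1}\le\frac{\varepsilon}{t(1-t)(1-\delta)}=\frac{1-t}{t},$$
and (3.4) holds. □

We can now prove the lower bound in (1.3).

**Theorem 4.** *If all leverage scores of $A$ are at most $\delta$ and $s+1<1/\delta$, then some partition $\tau_1,\dots,\tau_s$ of $[m]$ satisfies*
$$A_{\tau_j}^TA_{\tau_j}\succeq\frac1s\left(\sqrt{1-\delta}-\sqrt{s\delta}\right)^2A^TA,\qquad j=1,\dots,s .$$

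*Proof.* Write $A=QR$, where the columns of $Q$ are an orthonormal basis of the range of $A$. The rows $v_i^T$ of $Q$ satisfy $\sum_iv_iv_i^T=I$ and $\|v_i\|_2^2=\ell_i$.

Choose $j_1,\dots,j_m$ independently and uniformly in $[s]$, and put $w_i=\sqrt s\,e_{j_i}\otimes v_i$. Then $C_i=I_s\otimes v_iv_i^T$, so
$$\sum_iC_i=I,\qquad\operatorname{tr}C_i\le s\delta,\qquad\|C_i\|_2\le\delta .$$
Apply Corollary 1 with $\varepsilon=s\delta$, and let $\tau_j=\{i:j_i=j\}$ for the resulting outcome. The matrix $\sum_iw_iw_i^T$ is block diagonal with blocks $sQ_{\tau_j}^TQ_{\tau_j}$. Thus $Q_{\tau_j}^TQ_{\tau_j}\succ s^{-1}\theta_s(\delta)I$ for every $j$. Multiplying by $R^T$ on the left and by $R$ on the right finishes the proof. □

**Corollary 2.** *Under the assumptions of Theorem 4, apply Algorithm 1 with that partition to the consistent system (1.1), starting from $x_0$ in the range of $A^T$. Whenever $k$ is a multiple of $s$,*
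$$\|x_k-x_*\|_2^2\le\exp\left(-\alpha\,\theta_s(\delta)\,\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\,k\right)\|x_0-x_*\|_2^2 .$$

*Proof.* The error stays in the range of $A^T$. By Theorems 1 and 4, a step on $\tau_j$ multiplies its squared norm by at most
$$\exp\left(-\frac{\alpha\theta_s(\delta)\sigma_{\min}^2(A)}{s\|A_{\tau_j}\|_F^2}\right).$$
Multiply these factors over a cycle and use $\sum_j\|A_{\tau_j}\|_F^{-2}\ge s^2/\|A\|_F^2$. □

**Remark 3.** Corollary 2 is deterministic. Its exponent is that of the usual Strohmer–Vershynin bound multiplied by $\alpha\theta_s(\delta)$, and a whole cycle of $s$ steps inspects only $m$ residuals. The hypothesis implies $s<m/\operatorname{rank}A-1$, so the corollary does not cover the much smaller blocks used in the experiments of [23].

**Remark 4.** The proofs of Theorems 3 and 4 also hold over $\mathbb C$, with conjugate transposes. For $s=2$, the range $\delta<1/4$ in Theorem 2(ii) becomes $\delta<1/3$.

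For the incidence matrix of a connected graph, the leverage scores are the effective resistances of the edges. If these are at most $\delta<1/(s+1)$, Theorem 4 splits the edges into $s$ spanning subgraphs, each with Laplacian at least $\theta_s(\delta)/s$ times the original one. This is a spectral form of spanning tree packing.

## 4. Extremal examples

We first prove the upper bound in (1.3). We then show that the loss of one block cannot be avoided in general.

### 4.1. Comparison with Gaussian matrices

The leverage scores and property (1.2) depend only on the range of $A$. A Gaussian matrix can therefore be replaced by the first $n$ columns of a Haar-distributed matrix in $SO(m)$. We use two standard facts about this model.

First, suppose that $n/m\to\delta'$ and $|T|/m\to\beta$, where $0<\delta'<\beta\le1/2$. The empirical eigenvalue distribution of $A_T^TA_T$ converges in probability to Wachter's law [21]. The left endpoint of its support is
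$$\left(\sqrt{\beta(1-\delta')}-\sqrt{\delta'(1-\beta)}\right)^2. \tag{4.1}$$

Second, a function $F$ on $SO(m)$, $m\ge3$, that is $K$-Lipschitz in the Frobenius norm satisfies
$$\mathbb P(|F-\mathbb EF|\ge u)\le2\exp(-cmu^2/K^2), \tag{4.2}$$
where $c>0$ is absolute [14, Chapter 5].

**Theorem 5.** *For $s\ge2$ and $0<\delta<1$, we have $\Theta(s,\delta)\le\theta_{s-1}(\delta)$.*

*Proof.* Fix $0<\delta'<\min\{\delta,1/s\}$ and $\eta>0$, and let $n/m\to\delta'$. Each $\ell_i$ is $2$-Lipschitz with mean $n/m$. By (4.2), all $\ell_i\le\delta$ with probability tending to one.

For $\beta=1/s$, the endpoint (4.1) is $\lambda=\theta_{s-1}(\delta')/s$. Put $\varphi(x)=\max\{\lambda+\eta-x,0\}$. For $|T|=\lfloor m/s\rfloor$, define
$$F_T=\frac1n\operatorname{tr}\varphi(A_T^TA_T).$$
The mean of $F_T$ does not depend on $T$ and has a positive limit. By the Hoffman–Wielandt inequality, $F_T$ is $2/\sqrt n$-Lipschitz. Hence $\mathbb P(F_T=0)\le2e^{-c'mn}$ for some $c'>0$ and all large $m$.

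There are at most $2^m$ sets $T$. With probability tending to one, every $A_T^TA_T$ therefore has an eigenvalue below $\lambda+\eta$. Any partition into $s$ blocks has a block contained in such a set. Thus $\Theta(s,\delta)\le\theta_{s-1}(\delta')+s\eta$. Let $\eta\to0$ and $\delta'\to\min\{\delta,1/s\}$. □

Table 1 illustrates the gap in (1.3). Letting $\delta\to0$ and then $s\to\infty$ in Theorem 5 also shows that $c_0\ge2$ in Theorem 2(iii). That bound is therefore vacuous for $s\ge1/(4\delta)$.

**Table 1.** The bounds (1.3) for $\delta=0.01$, rounded outward.

| $s$ | 10 | 25 | 50 | 90 |
|---|---|---|---|---|
| Lower bound $\theta_s(\delta)$ | 0.460 | 0.245 | 0.082 | 0.0021 |
| Upper bound $\theta_{s-1}(\delta)$ | 0.484 | 0.256 | 0.088 | 0.0027 |

### 4.2. Matrices that lose one block

The upper bound in (1.3) is positive throughout $\delta<1/s$, but $\Theta(s,\delta)$ is not. To show this, we find a configuration in $\mathbb R^3$ on which every partition has a strict deficit, and then compound the deficit over many levels.

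**Lemma 3.** *For every $s\ge2$, there are nonzero vectors $u_1,\dots,u_{3s-1}\in\mathbb R^3$, a matrix $Y\succ0$, and numbers $\delta_0<1/s$ and $\rho<1$ with the following properties. With $H=\sum_iu_iu_i^T$,*
$$u_i^T(I+H)^{-1}u_i\le\delta_0\quad\text{for all }i,\qquad\operatorname{tr}\big(YH(I+H)^{-1}\big)=1. \tag{4.3}$$
*For every partition of these vectors into $s$ possibly empty classes, the orthogonal projections $\Pi_j$ onto their spans satisfy*
$$\frac1s\sum_{j=1}^s\operatorname{tr}(Y\Pi_j)\le\rho. \tag{4.4}$$

*Proof.* Put $h=1/(3(s-1))$ and choose $f_1,f_2,f_3\in\mathbb R^3$ with Gram matrix
$$\begin{pmatrix}2&-h&0\\-h&1&-h\\0&-h&2\end{pmatrix}.$$
Take $s-1$ copies of each $f_i$, and one copy each of $f_1+f_2$ and $f_2+f_3$. Rescale these $3s-1$ vectors to squared length $1/s$, call them $g_i$, and set $G=\sum_ig_ig_i^T$.

The vectors $f_1-f_3$, $f_1+f_3-2f_2$ and $f_1+f_3+2f_2$ are eigenvectors of $sG$. Their eigenvalues are, respectively,
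$$s-1+\frac2{3-2h},\qquad s-\frac23,\qquad s-\frac43+\frac{4(1-h)}{3-2h}.$$
All three are less than $s$, so $G\prec I$. Now replace the two zeros in the Gram matrix by a small negative number and repeat the construction. By continuity, we obtain
$$f_1^Tf_3<0,\qquad E:=I-G\succ0,\qquad\operatorname{tr}E=1/s .$$

Put $u_i=E^{-1/2}g_i$. Then $(I+H)^{-1}=E$ and $u_i^T(I+H)^{-1}u_i=1/s$. Choose $\varepsilon>0$ so small that
$$Y=I+\varepsilon E^{-1/2}(f_1f_3^T+f_3f_1^T)E^{-1/2}\succ0 .$$
We have
$$\operatorname{tr}\big(YH(I+H)^{-1}\big)=\operatorname{tr}Y-\frac1s-2\varepsilon f_1^Tf_3>\operatorname{tr}Y-\frac1s. \tag{4.5}$$

If $x$ is orthogonal to two of the five directions used above, then $(f_1^Tx)(f_3^Tx)\ge0$. Indeed, the two factors are equal for the pair $f_1+f_2,\ f_2+f_3$, and one factor vanishes for every other pair.

Every partition has a class with at most two vectors. Choose $x\ne0$ orthogonal to two of the five directions, including those of this class. The unit vector $\nu=E^{1/2}x/\|E^{1/2}x\|_2$ is orthogonal to the corresponding $u_i$, and $\nu^TY\nu\ge1$. This class thus has $\operatorname{tr}(Y\Pi_j)\le\operatorname{tr}Y-1$, while every other class has $\operatorname{tr}(Y\Pi_j)\le\operatorname{tr}Y$. Hence
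$$\frac1s\sum_j\operatorname{tr}(Y\Pi_j)\le\operatorname{tr}Y-\frac1s .$$

Finally, multiply all $u_i$ by a number slightly less than one. This leaves the projections unchanged, keeps the left side of (4.5) above $\operatorname{tr}Y-1/s$, and makes every $u_i^T(I+H)^{-1}u_i$ less than $1/s$. Rescaling $Y$ gives (4.3) and (4.4). □

**Theorem 6.** *For every $s\ge2$, there is $\delta_s<1/s$ such that $\Theta(s,\delta)=0$ whenever $\delta_s\le\delta<1$.*

*Proof.* Take the data of Lemma 3. Fix $\delta_s$ with $\max\{\delta_0,1/(2s)\}<\delta_s<1/s$, and fix $0<\eta<1-\rho$. Put $D=169\|Y\|_2^2/\eta^2$. Given an integer $L\ge1$, choose an integer $n_0>LD$.

*Construction.* The unknown is $x=(x_0,\dots,x_L)$, with $x_l\in\mathbb R^{n_l}$. Given $n_l$ with $l<L$, let $\Xi_{l,1},\dots,\Xi_{l,N_l}$ list every $3\times n_l$ matrix with entries $\pm1$ equally often. We may take $N_l$ as large as we wish. Set $n_{l+1}=3N_l$, split $x_{l+1}$ into pieces $x_{l+1,g}\in\mathbb R^3$ for $g\in[N_l]$, and put
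$$y_{l,g}=N_l^{-1/2}Y^{1/2}\Xi_{l,g}x_l .$$
The rows of $A$ at level $l$ are the linear forms
$$u_i^T(x_{l+1,g}-y_{l,g}),\qquad i\in[3s-1],\quad g\in[N_l].$$
We also include $2s$ terminal rows for each coordinate of $x_L$, each equal to that coordinate divided by $\sqrt{2s}$. Together they contribute $\|x_L\|_2^2$ to $\|Ax\|_2^2$.

*Leverage scores.* Define
$$\zeta_{l,g}=(I+H)^{1/2}(x_{l+1,g}-y_{l,g})+(I+H)^{-1/2}y_{l,g}.$$
Expanding gives
$$\|x_{l+1,g}\|_2^2+\sum_i|u_i^T(x_{l+1,g}-y_{l,g})|^2=\|\zeta_{l,g}\|_2^2+y_{l,g}^TH(I+H)^{-1}y_{l,g}.$$
By (4.3) and averaging over the signs, the last terms sum over $g$ to $\|x_l\|_2^2$. Summing over the levels from $L-1$ down to $l$ yields
$$\|Ax\|_2^2\ge\|x_l\|_2^2+\sum_g\|\zeta_{l,g}\|_2^2. \tag{4.6}$$
Consequently,
$$|u_i^T(x_{l+1,g}-y_{l,g})|\le\sqrt{\delta_0}\,\big(\|\zeta_{l,g}\|_2+\|y_{l,g}\|_2\big)\le\sqrt{\delta_0}\left(1+\sqrt{\frac{3n_l\|Y\|_2}{N_l}}\right)\|Ax\|_2 .$$
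Choose each $N_l$ large enough that these rows have leverage at most $\delta_s$. The terminal rows have leverage at most $1/(2s)$.

*Extension through one level.* Fix any partition $\tau_1,\dots,\tau_s$ of the rows. Let $\Pi_{l,g,j}$ project onto the span of those $u_i$ for which the row $(l,g,i)$ lies in $\tau_j$. Define a linear map by
$$T_{l,j}x_l=(\Pi_{l,g,j}\,y_{l,g})_{g\in[N_l]}.$$
If $x_{l+1}=T_{l,j}x_l$, then all rows of $\tau_j$ at level $l$ vanish on $x$.

For fixed $l$ and $j$, write $K_g=Y^{1/2}\Pi_{l,g,j}Y^{1/2}$ and $\kappa_{l,j}=N_l^{-1}\sum_g\operatorname{tr}K_g$. By (4.4),
$$\frac1s\sum_j\kappa_{l,j}\le\rho. \tag{4.7}$$
The $(a,b)$ entry of $T_{l,j}^TT_{l,j}$ is
$$\sum_{p,q=1}^3\frac1{N_l}\sum_gK_g(p,q)\,\Xi_{l,g}(p,a)\,\Xi_{l,g}(q,b).$$
The terms with $(p,a)=(q,b)$ contribute $\kappa_{l,j}I$. For fixed $p,q$, the other products of signs are orthonormal functions of a uniform $g$, except that each may be listed twice. Since $|K_g(p,q)|\le\|Y\|_2$, Bessel's inequality gives
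$$\|T_{l,j}^TT_{l,j}-\kappa_{l,j}I\|_F\le9\sqrt2\,\|Y\|_2\le13\|Y\|_2 .$$
Hence at most $D$ eigenvalues of $T_{l,j}^TT_{l,j}$ exceed $\kappa_{l,j}+\eta$.

*A poor block.* By (4.7) and the arithmetic–geometric mean inequality, some $j$ satisfies
$$\prod_{l=0}^{L-1}(\kappa_{l,j}+\eta)\le(\rho+\eta)^L .$$
For this $j$, set $x_{l+1}=T_{l,j}x_l$ at every level. Require each $x_l$ with $l<L$ to be orthogonal to the eigenvectors of $T_{l,j}^TT_{l,j}$ whose eigenvalues exceed $\kappa_{l,j}+\eta$. These are at most $LD<n_0$ linear conditions on $x_0$, so they have a nonzero solution.

Only the terminal rows of $\tau_j$ can be nonzero on the resulting $x$. By (4.6), $Ax\ne0$ and
$$\|A_{\tau_j}x\|_2^2\le\|x_L\|_2^2\le(\rho+\eta)^L\|x_0\|_2^2\le(\rho+\eta)^L\|Ax\|_2^2 .$$
Thus $\Theta(s,\delta)\le s(\rho+\eta)^L$ for all $\delta\ge\delta_s$ and all $L$. Letting $L\to\infty$ completes the proof. □

**Remark 5.** Theorem 4 forces $\delta_s\ge1/(s+1)$. For $\delta_s\le\delta<1/s$, the largest number of blocks with a positive size-independent bound is therefore exactly $s-1=\lceil1/\delta\rceil-2$, the number supplied by Theorem 4. The case $s=2$ shows that the expectation mentioned in Remark 1 fails for size-independent bounds.

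## 5. Conclusions

We have located the best size-independent lower bound for a row partition between two consecutive members of an explicit sequence:
$$\theta_s(\delta)\le\Theta(s,\delta)\le\theta_{s-1}(\delta).$$
The critical value of $1/\delta$ for $s\ge2$ blocks lies in $(s,s+1]$. When $s+1<1/\delta$, a suitable partition gives the VGBK algorithm an explicit linear rate on consistent systems. The exact critical value is not determined here. It also remains open whether the partitions of Theorem 4 can be found in polynomial time.

## Use of AI tools declaration

The proofs and text of this article were produced by an AI system.
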